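# Global convergence of distributed soft thresholding for jointly sparse signals

Claude

*Autonomous unpublished manuscript*

## Abstract

DJ-IST is a reweighted soft thresholding algorithm with which the nodes of a network reconstruct sparse signals with a common support, exchanging only indices. Fosson, Matamoros, Antón-Haro and Magli showed that it converges to a local minimum of its cost functional if a parameter $\alpha$ is small, the iterates stay in a prescribed region, and the number of support switches is capped. We strengthen this theorem in two directions. With the cap, we prove linear convergence to a local minimum for all but countably many $\alpha$ and almost all sensing matrices, with no condition on the iterates. Without the cap, we show that the algorithm may oscillate forever, and we give a condition on the data and the graph under which, for small $\alpha$, it finds the true support from any starting point. Its limit is then the global minimum, provided the penalty weight is small. For Gaussian matrices and nearly linear sparsity $k$, this happens at the sharp threshold of $2k\log n/\Gamma$ measurements per node, where $n$ is the signal length and $\Gamma$ is an explicit function of the graph and the penalty. Isolated nodes have $\Gamma=1$, while any connected network can be tuned so that $\Gamma$ equals its number of nodes.

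## 1 Introduction

In distributed compressed sensing, each node of a network takes a few linear measurements of its own sparse signal. When the signals share their support, as in the model JSM-2 [2], the nodes can help each other to locate it. Since transmission is expensive, one would like them to do so through short messages between neighbors.

Most methods for this problem are greedy. Distributed versions of orthogonal matching pursuit appear in [3], and distributed subspace pursuits are analyzed under restricted isometry conditions in [4, 5]. For a single common signal and a fusion center, guarantees for voting on indices are given in [6].

Fosson, Matamoros, Antón-Haro and Magli [1] proposed a different method, DJ-IST. Each node runs soft thresholding and lowers the threshold of the components that its neighbors declare non-zero. The main result [1, Theorem 2] is convergence to a local minimum of a discontinuous functional $\mathcal F$. It requires a small parameter $\alpha$, a bound on all the iterates [1, Assumption 2], and a cap $p$ on the number of times that a component may leave zero. The cap was not enforced in the simulations of [1]. The theorem does not relate the limit to the true support, and conditions for agreement among the nodes were left open.

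To our knowledge, later analyses of reweighted thresholding do not cover this coupling through supports. For a single node, convergence of the cost is proved in [7], and the error bound that yields linear rates for the minimax concave penalty is established in [8]. Saddle points are avoided by a damped reweighted iteration from almost every starting point [9]; see [10] for another scheme, which does not need strict complementarity. On the recovery side, Lasso needs $2k\log n$ Gaussian measurements to find the support [11], and centralized group Lasso reduces this by a factor of the order of the number of signals [12].

We prove the following results for DJ-IST.

1. **With the cap**, neither a small $\alpha$ nor a bound on the iterates is needed. Convergence is always linear (Proposition 1). For all but countably many $\alpha$ and almost all sensing matrices, the limit is a local minimum (Theorem 1). No damping or randomization is added.
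2. **Without the cap**, convergence fails on an open set of sensing matrices, however small $\alpha$ is (Proposition 2).
3. Under a restricted isometry condition and a network version of the irrepresentable condition, the cap can be removed. For small $\alpha$, all the nodes agree on the **true support** after finitely many messages. If the penalty weight is also small, the limit is the **unique global minimum** of $\mathcal F$ (Theorem 2).
4. For Gaussian matrices we find the **sharp number of measurements** for recovery from every starting point, on every fixed graph (Theorem 3).

Sections 2–4 recall the model, the functional and the algorithm. Sections 5 and 6 study convergence with and without the cap, and Section 7 treats Gaussian matrices.

### 1.1 Notation

We write $[s]_+=\max\{s,0\}$ and $\mathbb S_w(s)=\operatorname{sgn}(s)[|s|-w]_+$. The indicator $\mathbb 1(s)$ is 1 if $s\ne0$ and 0 otherwise. For a matrix $A$, $a_i$ is column $i$, $A_S$ is the submatrix with columns in $S$, and $A^\dagger$ is the pseudoinverse. Unmarked norms are Euclidean or spectral, and $\|h\|_M^2=h^TMh$. Convergence is *linear* if the error is bounded by a decreasing geometric sequence. "Almost all" refers to Lebesgue measure. We drop the node index when a single node is considered.

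## 2 Network model

The network is an undirected graph on a set $\mathcal V$ of $V$ nodes. The neighborhood $\mathcal N_v$ includes $v$, and $d_v=|\mathcal N_v|$. Node $v$ knows $A_v\in\mathbb R^{m\times n}$, $m<n$, and
$$y_v=A_vx_v^\star+\eta_v .$$
All the signals $x_v^\star$ have the same support $\Omega$, of size $k\geq1$. The vectors $\eta_v$ are fixed and arbitrary in Section 5, and zero in Sections 6 and 7. We keep the constraint of [1].

**Assumption 1.** A message is an index in $\{1,\dots,n\}$, and it reaches only the neighbors of its sender.

## 3 Optimization problem

For $X=(x_v)_{v\in\mathcal V}$, let $q_{v,i}=d_v^{-1}\sum_{v'\in\mathcal N_v}\mathbb 1(x_{v',i})$. The functional of [1] is
$$\mathcal F(X)=\sum_{v\in\mathcal V}\Big\{\tfrac12\|y_v-A_vx_v\|^2+\lambda\sum_{i=1}^n g(\alpha|x_{v,i}|+q_{v,i})\Big\},$$
where $\alpha,\lambda>0$ and $g(s)=\frac12\beta^2-\frac12[\beta-s]_+^2$ is the minimax concave penalty [13].

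We take $\beta>1$ throughout. This is implied by [1, Assumption 2] as soon as a whole neighborhood keeps a common index. We set
$$\delta=\beta-1,\qquad \rho=\lambda\alpha,\qquad \kappa=\lambda\alpha^2 .$$

## 4 The DJ-IST algorithm

Given a step size $\tau>0$, each node starts from $x_v(0)=A_v^Ty_v$ and repeats
$$
\begin{aligned}
z_v(t)&=x_v(t)+\tau A_v^T(y_v-A_vx_v(t)),\\
w_{v,i}(t)&=[\beta-\alpha|x_{v,i}(t)|-q_{v,i}(t)]_+,\\
x_{v,i}(t+1)&=\mathbb S_{\tau\rho\, w_{v,i}(t)}(z_{v,i}(t)).
\end{aligned}
$$
It transmits $i$ whenever $\mathbb 1(x_{v,i})$ changes. A component that is zero and has already left zero $p$ times is kept at zero. Hence a finite cap $p$ forces finitely many messages. We write $p=\infty$ when there is no cap.

The listing in [1] has threshold $\lambda\alpha w$. Our factor $\tau$ only renames $\lambda$, so that the iteration matches $\mathcal F$. We omit the stopping test, and several of our results allow other starting points.

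On the components that are not blocked by the cap, the update reads
$$x(t+1)=x(t)+\tau A^T(y-Ax(t))-\tau\rho\,\omega(t),\tag{1}$$
where
$$|\omega_i(t)|\le w_i(t),\qquad \omega_i(t)\,x_i(t+1)=w_i(t)\,|x_i(t+1)|.\tag{2}$$

## 5 Convergence to a local minimum

Here we consider runs with finitely many messages, which include all runs with $p<\infty$. We first prove convergence and then study the limit.

### 5.1 Linear convergence

After the last message, a given node has a constant support $S$ and constant values $b_i=\beta-q_i\ge\delta$. Up to a constant, its term in $\mathcal F$ is
$$\Phi(x)=\tfrac12\|y-A_Sx\|^2-\tfrac\lambda2\sum_{i\in S}[b_i-\alpha|x_i|]_+^2,\qquad x\in\mathbb R^S .$$
The next proof combines the sign stabilization idea of [1] with an error bound for piecewise quadratic functions, in the spirit of [8].

**Proposition 1.** *Let $\tau\|A_v\|^2<2$ for all $v$. For any data, any $\alpha$ and any starting point, a run with finitely many messages converges linearly.*

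*Proof.* Let $\Delta(t)=x(t+1)-x(t)$. By (2), $w_i(t)(|x_i(t+1)|-|x_i(t)|)\le\omega_i(t)\Delta_i(t)$. The concavity of $g$ and (1) then give, after the last message,
$$\Phi(x(t))-\Phi(x(t+1))\ge\Big(\frac1\tau-\frac{\|A\|^2}2\Big)\|\Delta(t)\|^2 .\tag{3}$$
Since $\Phi$ is bounded below, $\Delta(t)\to0$. By (1), $\omega_S(t)-\omega_S(t-1)\to0$ too. If $x_i(t)$ and $x_i(t+1)$ have opposite signs, then
$$|\omega_i(t)-\omega_i(t-1)|\ge w_i(t)\ge\delta-\alpha|\Delta_i(t)| .$$
Thus each $x_i(t)$, $i\in S$, eventually has a constant sign $\sigma_i$.

Put $u_i=\sigma_ib_i/\alpha$ and $C(t)=\{i\in S:|x_i(t)|<|u_i|\}$. For $C\subseteq S$, let $D_C$ be the diagonal projection onto $C$, and define
$$Q_C(x)=\tfrac12\|y-A_Sx\|^2-\tfrac\kappa2\|D_C(x-u)\|^2 .$$
Its gradient is $H_Cx-c_C$, with
$$H_C=A_S^TA_S-\kappa D_C,\qquad c_C=A_S^Ty-\kappa D_Cu .$$
For large $t$ we have $\Phi(x(t))=Q_{C(t)}(x(t))$ and
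$$x(t+1)=x(t)-\tau\big(H_{C(t)}x(t)-c_{C(t)}\big).\tag{4}$$

Suppose that $C(t)=C$ infinitely often. Then $\inf\|\nabla Q_C\|=0$, so $c_C$ lies in the range of $H_C$. Consequently $Q_C-\frac12\nabla Q_C^TH_C^\dagger\nabla Q_C$ is constant, and the constant must be $\Phi_\infty=\lim\Phi(x(t))$.

There are finitely many sets $C$, so $0\le\Phi(x(t))-\Phi_\infty\le \mathrm{const}\cdot\|\Delta(t)\|^2$ for large $t$. With (3), this shows that $\Phi(x(t))-\Phi_\infty$ decays geometrically. Then so does $\Delta(t)$, and the claim follows. ∎

### 5.2 Minimality of the limit

In [1], the linear map in (4) is argued to be non-expansive because the iterates are bounded. A bounded orbit could, however, lie in the stable subspace of a saddle point. Stable manifold arguments do not exclude this, since the starting point is prescribed and thresholding is not injective. We use instead the dependence of the iterates on $A$.

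Fix a node and let $B=\{\beta-j/d_v:0\le j\le d_v\}$. Whatever the neighbors do, each component is updated by one of the formulas
$$x_i^+=0,\qquad x_i^+=z_i,\qquad x_i^+=z_i\pm\tau\rho\,(b\pm\alpha x_i),\quad b\in B .$$
Any finite sequence of such choices, applied to $x(0)=A^T(Ax^\star+\eta)$, defines a polynomial map $A\mapsto P(A)\in\mathbb R^n$. We call it a *history*. There are countably many histories, and every iterate is the value of one of them.

Let $\mathcal P$ be the smallest set of polynomials that contains $0$ and is closed under $\pi(s)\mapsto(1\pm s)\pi(s)\pm bs$, $b\in B$, with independent signs. If $a_i=0$, then $x_i(0)=0$ and $z_i=x_i$. Hence $\alpha P_i(A)=\pi(\tau\kappa)$ for some $\pi\in\mathcal P$.

**Assumption 2.** At every node, $\alpha|x_i^\star|\notin B$ for all $i$, and $|\pi(\tau\kappa)|\notin B$ for all $\pi\in\mathcal P$.

Since $\pi(0)=0\notin B$, this excludes only countably many values of $\alpha$. The second condition is easy to check for rational parameters. If $N$ is a common denominator of $B$, a non-zero $N\pi$ has integer coefficients and leading coefficient at most $N\beta$ in modulus. By the rational root theorem, every rational $\tau\kappa<1/(N\beta)$ is allowed. This covers the values $\beta=1.1$ and $\tau\kappa=2.5\cdot10^{-7}$ used in [1].

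The next two lemmas hold simultaneously for all $C\subseteq S$, all $u\in\mathbb R^S$ with $\alpha|u_i|\in B$, and all histories $P$. By countability, we may fix these objects in the proofs. Assumption 2 gives
$$x_i^\star\ne u_i,\qquad\text{and}\qquad P_i(A)\ne u_i\ \text{ whenever }a_i=0 .\tag{5}$$

**Lemma 1.** *Under Assumption 2, almost all $A$ have the following properties.*

*(a) Any $m$ columns are linearly independent.*

*(b) If $|S\setminus C|\le m$, then $H_C$ is invertible. Entry $i$ of $H_C^{-1}c_C$ differs from $0$ if $i\in C$, and from $u_i$ if $i\in S\setminus C$.*

*(c) An eigenvector of $H_C$ with positive eigenvalue has no zero entry.*

*(d) If $|S|>m$, then $P_S+A_S^\dagger(y-A_SP_S)-u$ has no zero entry.*

*Proof.* A rational function that is non-zero at one point is non-zero almost everywhere. This gives (a).

For (b), take $A_{S\setminus C}=sO$, where $O$ has orthonormal columns, and let all other columns of $A$ vanish. Then $H_C$ is invertible, and $H_C^{-1}c_C$ equals $u_C$ on $C$ and $x^\star_{S\setminus C}+O^T\eta/s$ on $S\setminus C$. Take $s$ large and use (5).

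For (d), take $A_S$ of rank $m$ with $a_i=0$. Entry $i$ is then $P_i-u_i\ne0$.

We prove (c) by induction on $|S|$, the case $|S|=1$ being trivial. Suppose $H_C\xi=\nu\xi$ with $\nu>0$, $\xi\neq0$ and $\xi_i=0$. Let $S'=S\setminus\{i\}$. Then $\xi_{S'}$ is an eigenvector of the corresponding matrix on $S'$, with eigenvalue $\nu$, and $a_i^TA_{S'}\xi_{S'}=0$. Moreover $A_{S'}\xi_{S'}\ne0$, because $\nu>0$. For almost all $A_{S'}$, the induction hypothesis makes the positive eigenspaces on $S'$ one-dimensional. So $a_i$ lies in one of finitely many hyperplanes, and Fubini's theorem concludes. ∎

**Lemma 2.** *Under Assumption 2, the following holds for almost all $A$. If $H_C$ has a negative eigenvalue, then it has an eigenvector $\xi$ with negative eigenvalue such that $\xi^T(H_CP_S-c_C)\ne0$.*

*Proof.* We may assume $C\ne\emptyset$. We first show that, for almost all $A$, the inequality holds for every eigenvector $\xi$ with $\varphi:=A_S\xi\ne0$.

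Fix indices $j,l$ and consider the case $\xi_j=1$, $\varphi_l\ne0$. The eigenvector equations are
$$A_S\xi=\varphi,\qquad A_S^T\varphi=(\nu I+\kappa D_C)\xi,\qquad \nu=\frac{\|\varphi\|^2-\kappa\|D_C\xi\|^2}{\|\xi\|^2}.\tag{6}$$
We solve them for $A$. As parameters we take $\xi$ (with $\xi_j=1$), $\varphi$, and all the entries of $A$ except those in row $l$ or column $j$ of $A_S$. These are $mn$ numbers.

The rows other than $l$ of the first equation determine column $j$ outside row $l$. The second equation then determines row $l$. The remaining row of the first equation follows, because the second and third equations give $\varphi^TA_S\xi=\|\varphi\|^2$. Thus all solutions of (6) are obtained from a rational map between spaces of dimension $mn$, which is smooth on $\{\varphi_l\ne0\}$.

The quantity $\xi^T(H_CP_S-c_C)$ is rational in the parameters. We evaluate it at a point where $\nu=0$, so that the history disappears. By (5) we can choose $\xi$ with $\xi_j=1$ and $\xi^TD_C(x_S^\star-u)\ne0$. Let the columns outside $S$ vanish, and choose $\varphi$ with $\varphi_l\ne0$ and $\|\varphi\|^2=\kappa\|D_C\xi\|^2$. Then $H_C\xi=0$ and
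$$\xi^T(H_CP_S-c_C)=-\kappa\,\xi^TD_C(x^\star_S-u)-\varphi^T\eta .$$
This is non-zero for at least one of $\pm\varphi$. So the quantity vanishes only on a null set of parameters, whose smooth image is a null set of matrices.

It remains to treat a negative eigenvalue with an eigenvector in $\ker A_S$. That eigenvector is supported on $C$, so $|C|>m$ by Lemma 1(a). Choose $m+1$ indices in $C$, and let $\xi(A)$ be the kernel vector on these indices formed by the signed $m\times m$ minors. Then $H_C\xi=-\kappa\xi$ and
$$\xi^T(H_CP_S-c_C)=-\kappa\,\xi^T(P_S-u).$$
By (5), this polynomial is non-zero when one of the chosen columns vanishes and the others form the identity. Hence it is non-zero almost everywhere. ∎

We can now state the first extension of [1, Theorem 2].

**Theorem 1.** *Fix the graph, the signals, the noise and the parameters so that Assumption 2 holds, and let $p<\infty$. For almost all $(A_v)$ with $\tau\|A_v\|^2<1$, DJ-IST converges linearly to a local minimum $\bar X$ of $\mathcal F$. At each node, one of the following holds:*

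*(i) $\bar x$ has at most $m$ non-zero components, given by $H_C^{-1}c_C$ with $H_C$ positive definite;*

*(ii) $A\bar x=y$, and all the non-zero components of $\bar x$ have weight zero.*

*Proof.* Let $\bar x\in\mathbb R^S$ be the limit given by Proposition 1, and let $C=\{i\in S:|\bar x_i|<|u_i|\}$. Passing to the limit in (4),
$$A_S^T(y-A_S\bar x)=\kappa D_C(u-\bar x).\tag{7}$$
We will use the following fact twice:

(∗) If $C(t)$ is eventually equal to a set $C'$, then $H_{C'}$ is positive semidefinite.

Indeed, the gradient $H_{C'}x(t)-c_{C'}$ is then multiplied by $I-\tau H_{C'}$ at each step, and it tends to zero. So at a finite time it is orthogonal to all eigenvectors with negative eigenvalue, and Lemma 2 applies.

*Case 1: $|S\setminus C|\le m$.* By (7) and Lemma 1(b), $\bar x=H_C^{-1}c_C$ and $|\bar x_i|\notin\{0,|u_i|\}$ for all $i\in S$. Hence $C(t)=C$ eventually. By (∗), the invertible matrix $H_C$ is positive definite, which forces $|S|\le m$. Thus $\bar x$ is a strict local minimum of $\Phi$.

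*Case 2: $|S\setminus C|>m$.* By (7) and Lemma 1(a), $A_S\bar x=y$, and then $C=\emptyset$. We must show that $Z=\{i\in S:\bar x_i=u_i\}$ is empty.

We first prove that $C(t)$ is eventually constant. Let $e(t)=x(t)-\bar x$. For large $t$ we have $C(t)=\{i\in Z:\sigma_ie_i(t)<0\}$ and $e(t+1)=\nabla\Psi(e(t))$, where
$$\Psi(e)=\tfrac12\|e\|^2-\tfrac\tau2\|A_Se\|^2+\tfrac{\tau\kappa}2\sum_{i\in Z}[-\sigma_ie_i]_+^2 .$$
This function is convex, continuously differentiable and positively homogeneous of degree two. If $e(t)$ vanishes for a large $t$, the claim is clear. Otherwise $\xi(t)=e(t)/\|e(t)\|$ follows a generalized power iteration [14], and convexity gives
$$\Psi(\xi(t+1))-\Psi(\xi(t))\ge\tfrac12\|\nabla\Psi(\xi(t))\|\,\|\xi(t+1)-\xi(t)\|^2 .$$
On the unit sphere, $\|\nabla\Psi\|\ge2\Psi\ge1-\tau\|A\|^2>0$. Hence $2\Psi(\xi(t))$ has a limit $\psi$, and $\xi(t+1)-\xi(t)\to0$. Every cluster point $\xi$ then satisfies $\nabla\Psi(\xi)=\psi\xi$, and $\|e(t+1)\|/\|e(t)\|\to\psi$. Linear convergence gives $\psi<1$.

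So every cluster point is an eigenvector of some $H_{C'}$ with eigenvalue $(1-\psi)/\tau>0$. By Lemma 1(c), it has no zero entry. Infinitely many sign changes in $\xi(t)$ would produce a cluster point with a zero entry. Therefore $C(t)$ is eventually a constant set $C'$.

If $C'\ne\emptyset$, Lemma 1(a) gives a vector $h\in\ker A_S$ with $D_{C'}h\ne0$. Then $h^TH_{C'}h<0$, against (∗). Hence $C'=\emptyset$, and (4) is gradient descent for least squares. Its limit is $x(t)+A_S^\dagger(y-A_Sx(t))$ for any large $t$, so $Z=\emptyset$ by Lemma 1(d). Near $\bar x$ we thus have $\Phi=\frac12\|y-A_Sx\|^2$, which is minimal at $\bar x$.

*Return to $\mathcal F$.* In both cases $\bar x$ has support exactly $S$. A small perturbation of $\bar X$ that preserves the supports does not decrease any $\Phi$. Any other small perturbation activates some component $(v,i)$. It decreases none of the $q$'s and raises $q_{v,i}$ by at least $1/d_v$. Since $g'\ge\delta$ on $[0,1]$, $\mathcal F$ increases by at least $\lambda\delta/d_v-o(1)$. ∎

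## 6 Convergence without the cap

From now on $p=\infty$, $\eta_v=0$ and $\tau\|A_v\|^2<1$. The starting point ranges over an arbitrary bounded set. In estimates for small $\alpha$, the constants in $O(\cdot)$ may depend on this set, the data and the other parameters, but not on $\alpha$ or on time.

### 6.1 Approach to the true signals

The functional $\mathcal F$ may now increase infinitely often, so we need another measure of progress. Let $M=I-\tau A^TA$. If $h^+=Mh+\tau f$, then
$$\|h^+\|_M^2-\|h\|_M^2\le2\langle h^+,M(h^+-h)\rangle=2\tau\big(\langle h^+,f\rangle-\|Ah^+\|^2\big).\tag{8}$$
We combine this with a weighted form of the null space property [15].

**Lemma 3.** *Suppose that $\beta\|h_\Omega\|_1<\delta\|h_{\Omega^c}\|_1$ for all non-zero $h\in\ker A$. For small $\alpha$, whatever the neighbors transmit, $x(t)=x^\star+O(\alpha)$ for all large $t$.*

*Proof.* By compactness of the unit sphere, there are $c_0,c_1>0$ such that
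$$\delta\|h_{\Omega^c}\|_1-\beta\|h_\Omega\|_1\ge2c_0\|h\|_1-c_1\|Ah\|\qquad\text{for all }h.$$
Let $h=x(t)-x^\star$ and $h^+=x(t+1)-x^\star$. If $\alpha\|h\|_\infty\le c_0$, then (2) gives $\langle h^+,\omega(t)\rangle\ge c_0\|h^+\|_1-c_1\|Ah^+\|$. By (8),
$$\|h^+\|_M^2-\|h\|_M^2\le-2\tau\rho\big(c_0\|h^+\|_1-c_1^2\rho/4\big).$$
So either $\|h^+\|_M\le\|h^+\|_1\le r:=c_1^2\rho/(2c_0)$, or the squared norm drops by at least $\tau c_1^2\rho^2/2$. For small $\alpha$, induction shows that $\alpha\|h\|_\infty\le c_0$ at all times. The iterates then enter the ball $\|h\|_M\le r$ and stay in it. ∎

### 6.2 An oscillating network

Lemma 3 does not imply convergence. In the next example, one node copies a spurious switch of the other, while the other reacts in the opposite way.

**Proposition 2.** *Consider two adjacent nodes with $m=3$, $n=4$ and $x_1^\star=x_2^\star=(1,0,0,0)^T$. For every $\beta>1$ there is a non-empty open set of pairs $(A_1,A_2)$ with the following property. For any starting point and all small $\alpha$, $X(t)$ does not converge and infinitely many messages are sent.*

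*Proof.* Name two indices $(r,s)=(2,3)$ at node 1 and $(r,s)=(3,2)$ at node 2. Set
$$\gamma_1=4\beta,\quad f_1=\gamma_1(\beta-\tfrac12),\qquad \gamma_2=-4\beta,\quad f_2=\gamma_2(\beta-1),$$
and $c=1+\beta(16\beta^2+4\beta+1)$. In the order $(1,r,s)$, let
$$W_v=\begin{pmatrix}\Lambda&-c/\delta&-f_v/\delta\\-c/\delta&\gamma_v^2+1&\gamma_v\\-f_v/\delta&\gamma_v&1\end{pmatrix}.$$
This matrix is positive definite for large $\Lambda$. Take $A_v=[\tilde A_v,\ \tilde A_v\epsilon_v]$, with $(\tilde A_v^T\tilde A_v)^{-1}$ close to $W_v$ and $\epsilon_v\in\mathbb R^3$ small. The kernel is spanned by $(-\epsilon_v,1)$, so Lemma 3 applies. We write $\approx$ for equality up to an error that is arbitrarily small when this open set and $\alpha$ are small.

Suppose that $X(t)$ converges. At each node, $\omega(t)$ then has a limit $\omega=-A^TAh$, where $h=(\bar x-x^\star)/\rho$ and $\|\omega\|_\infty\le\beta$. If $x_i(t)\ne0$ infinitely often, (2) gives
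$$|\omega_i|\ge\delta-O(\alpha),\qquad\omega_i\bar x_i\ge0 .\tag{9}$$
Since $\omega_4=\epsilon^T(\omega_1,\omega_2,\omega_3)^T\approx0$, component 4 is eventually zero. Component 1 is eventually positive at both nodes, so $\omega_1\approx\delta$. Therefore
$$h_r\approx c-(\gamma_v^2+1)\omega_r-\gamma_v\omega_s\ge1,\qquad h_s+\omega_s\approx f_v-\gamma_v\omega_r .$$
In particular, component $r$ is eventually positive.

Let $\chi_v(t)$ be the indicator of component $s$ at node $v$, and let $v'$ be the other node. For large $t$,
$$\omega_r(t)=\beta-\alpha x_r(t)-\tfrac12(1+\chi_{v'}(t)).$$
As $\omega_r(t)$ converges, both indicators are eventually constant. Substituting,
$$h_s+\omega_s\approx2\beta\chi_2\ \text{ at node 1},\qquad h_s+\omega_s\approx2\beta(1-\chi_1)\ \text{ at node 2}.$$
If $\chi_v=0$, then $|h_s+\omega_s|\le\beta$. If $\chi_v=1$, then $|h_s+\omega_s|\ge\delta-O(\alpha)$ by (9). Hence $\chi_1=\chi_2$ and $\chi_2=1-\chi_1$, a contradiction. By Proposition 1, the number of messages is infinite. ∎

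### 6.3 Support stabilization and global minimality

Some condition on the data is therefore needed. Let $\theta$ be a common restricted isometry constant of order $2k$, that is,
$$(1-\theta)\|h\|^2\le\|A_vh\|^2\le(1+\theta)\|h\|^2$$
for all $v$ and all $h$ with at most $2k$ non-zero entries. For $\theta<1$, define
$$G_v=A_{v,\Omega}^TA_{v,\Omega},\qquad\sigma_v=\operatorname{sgn}(x^\star_{v,\Omega}),\qquad \zeta_{v,i}=\delta\,a_{v,i}^TA_{v,\Omega}G_v^{-1}\sigma_v\quad(i\notin\Omega).$$
The number $\zeta_{v,i}$ measures how strongly the shrinkage of the true components pushes the false index $i$ away from zero. The irrepresentable condition of Lasso [16] requires $|\zeta_{v,i}|<\delta$ for all $v$ and $i$.

We ask for much less. If an index is active exactly on a set $U$ of nodes, its weight at $v$ is about
$$b_v(U)=\beta-|\mathcal N_v\cap U|/d_v\ \ge\ \delta .$$
Our condition says that no group of nodes can sustain a false index by itself. It resembles the absence of stopping sets in erasure decoding [17].

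**Assumption 3.** There is $0<\varepsilon\le\min\{\delta/8,1/4\}$ such that, for every $i\notin\Omega$ and every non-empty $U\subseteq\mathcal V$, some $v\in U$ satisfies $|\zeta_{v,i}|\le b_v(U)-4\varepsilon$.

**Theorem 2.** *Let Assumption 3 hold, and let*
$$\theta\le\frac{\varepsilon}{64K},\qquad K=V\Big(1+\frac1{2\varepsilon}\Big)^V .$$
*For every bounded set of starting points and all sufficiently small $\alpha$, DJ-IST with $p=\infty$ has the following properties.*

*(a) It sends finitely many messages, after which every node has support $\Omega$.*

*(b) It converges linearly to the point $\hat X$ supported on $\Omega$ with*
$$\hat x_{v,\Omega}=(G_v-\kappa I)^{-1}(A_{v,\Omega}^Ty_v-\rho\delta\sigma_v)=x^\star_{v,\Omega}+O(\alpha).$$

*(c) If $\lambda<x_{\min}^2/(4\beta V)$, where $x_{\min}=\min_{v,\,i\in\Omega}|x^\star_{v,i}|$, then $\hat X$ is the unique global minimum of $\mathcal F$.*

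The proof is a small-gain argument in the sense of [18]. We count the times at which the weight of a false component is too low. This count bounds the accumulated error, and the accumulated error bounds the count with a small factor. Both are therefore finite.

*Proof.* **Step 1: consequences of restricted isometry.** We use the block decomposition of [19]. Given $e\in\mathbb R^n$, put $a=\|Ae\|$ and $\ell=\|e_{\Omega^c}\|_1$. Split $\Omega^c$ into blocks $T_1,T_2,\dots$ of size $k$ (the last may be smaller), in decreasing order of $|e_i|$. Then $\sum_{j\ge2}\|e_{T_j}\|\le\ell/\sqrt k$. Since $\theta\le1/2$, it follows that $\|e_{\Omega\cup T_1}\|\le\sqrt2\,a+\sqrt3\,\ell/\sqrt k$.

The norms of $e_\Omega,e_{T_1},e_{T_2},\dots$ thus add up to at most $4(a+\ell/\sqrt k)$. Hence, for $|T|\le k$,
$$\|e\|\le4(a+\ell/\sqrt k),\qquad\big\|[(A^TA-I)e]_T\big\|\le4\theta(a+\ell/\sqrt k).\tag{10}$$
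For $e\in\ker A$ and $T=\Omega$, this gives $\|e_\Omega\|_1\le4\theta\ell$. As $4\theta\beta<\delta$, Lemma 3 applies at every node.

Let $R_v=\{i\notin\Omega:|\zeta_{v,i}|>\delta/2\}$. Any $T\subseteq\Omega^c$ with $|T|\le k$ satisfies $\|\zeta_{v,T}\|\le2\delta\theta\sqrt k$. It follows that $|R_v|\le16\theta^2k$, so $R=\bigcup_vR_v$ has at most $k$ elements.

**Step 2: rescaled dynamics.** By Lemma 3, from some time $t_0$ on, all true components have the correct signs, and $e(t)=(x(t)-\hat x)/\rho=O(1)$ at every node. Let $\hat\zeta=A^T(y-A\hat x)/\rho$. Then
$$e(t+1)=Me(t)+\tau(\hat\zeta-\omega(t)).\tag{11}$$
On $\Omega$ we have $\hat\zeta_\Omega=\delta\sigma-\alpha\hat x_\Omega$ and $\omega_\Omega(t)=\delta\sigma-\alpha x_\Omega(t)$. Thus $\hat\zeta_\Omega-\omega_\Omega(t)=\kappa e_\Omega(t)$. Outside $\Omega$ we have $\hat\zeta_i=\zeta_i+O(\alpha)$ and $w_i(t)=\beta-q_i(t)-O(\alpha^2)$.

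Define the set of *exposed* indices
$$E_v(t)=\{i\notin\Omega:|\zeta_{v,i}|>\beta-q_{v,i}(t)-4\varepsilon\}\subseteq R_v ,$$
and let $E_{v,i}(t)\in\{0,1\}$ be its indicator. Assumption 3 with $U=\{v\}$ gives $|\zeta_{v,i}|\le\beta-4\varepsilon$. So, for small $\alpha$,
$$|\hat\zeta_i|-w_i(t)\le-3\varepsilon+E_i(t)\qquad(i\notin\Omega).\tag{12}$$

Below, $\sum_t$ runs over $t_0\le t<t_1$, and all bounds are uniform in $t_1$. We set $L=\sum_v\sum_t|E_v(t)|$.

**Step 3: exposures bound the error.** Let $J(t)=a(t)^2+\ell(t)$, with $a$ and $\ell$ computed from $e(t)$. A superscript $+$ denotes time $t+1$. By (2) and (12),
$$\langle e^+,\hat\zeta-\omega\rangle\le\kappa\|e\|\,\|e^+\|-3\varepsilon\ell^++\|e^+_{E}\|_1 .$$
By (10) and $|E|\le16\theta^2k$,
$$\|e_E^+\|_1\le4\sqrt{|E|}\,\big(a^++\ell^+/\sqrt k\big)\le\tfrac12(a^+)^2+8|E|+\varepsilon\ell^+ .$$
Also $\|e\|^2=O(J)$, by (10) and $\ell=O(1)$. Inserting these bounds in (8),
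$$\|e^+\|_M^2-\|e\|_M^2\le2\tau\big(-2\varepsilon J^++8|E|+O(\alpha^2)(J+J^+)\big).$$
Summing over times and nodes, we obtain for small $\alpha$
$$\varepsilon\sum_v\sum_tJ_v(t)\le8L+O(1).\tag{13}$$

**Step 4: the error bounds the exposures.** Let $r(t)=(A^TA-I)e(t)$. For $i\notin\Omega$, (11) reads
$$e_i^+=(1-\tau)e_i+\tau(\hat\zeta_i-r_i-\omega_i).$$
Here $|1-\tau|\le1$, because $\|A\|^2\ge1/2$. If $e_i^+\ne0$, we multiply by its sign and use (2) and (12). This gives
$$2\varepsilon\,\mathbb 1(x_i(t+1))\le\frac{|e_i(t)|-|e_i(t+1)|}\tau+E_i(t)+[\,|r_i(t)|-\varepsilon]_+ ,\tag{14}$$
which is trivially true also when $e_i^+=0$. For $i\in R$, define
$$Y_{v,i}=\sum_t\mathbb 1(x_{v,i}(t)),\qquad L_{v,i}=\sum_tE_{v,i}(t),\qquad\Pi_{v,i}=\sum_t[\,|r_{v,i}(t)|-\varepsilon]_+ .$$
Summing (14) yields $2\varepsilon Y_{v,i}\le L_{v,i}+\Pi_{v,i}+O(1)$.

We now order the nodes, separately for each $i\in R$. Start from $U_1=\mathcal V$. Let $v_j\in U_j$ be a node given by Assumption 3, and put $U_{j+1}=U_j\setminus\{v_j\}$. If $i$ is inactive at $v_1,\dots,v_{j-1}$ at time $t$, then $\beta-q_{v_j,i}(t)\ge b_{v_j}(U_j)$, so $i$ is not exposed at $v_j$. With $\Sigma_j=\sum_{l\le j}Y_{v_l,i}$ and $\Sigma_0=0$, we get
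$$L_{v_j,i}\le\Sigma_{j-1},\qquad\Sigma_j\le\Big(1+\frac1{2\varepsilon}\Big)(\Sigma_{j-1}+\Pi_{v_j,i})+O(1).$$
Iterating and summing over $i\in R$,
$$L\le K\sum_v\sum_{i\in R}\Pi_{v,i}+O(1).\tag{15}$$
At a given node and time, apply (10) to $T=\{i\in R:|r_i|>\varepsilon\}$:
$$\sum_{i\in R}[\,|r_i|-\varepsilon]_+\le4\theta\sqrt{|T|}\,(a+\ell/\sqrt k)-\varepsilon|T|\le\frac{4\theta^2a^2}\varepsilon+4\theta\ell\le4\theta J .\tag{16}$$

**Step 5: proof of (a) and (b).** By (13), (15) and (16),
$$L\le\frac{32\theta K}\varepsilon L+O(1)\le\frac L2+O(1).$$
So $L$ stays bounded as $t_1\to\infty$, and the sets $E_v(t)$ are eventually empty. By (13) and (10), $e(t)\to0$. The right side of (14) then tends to zero, so all false components are eventually zero. This proves (a). From then on,
$$e_\Omega(t+1)=\big(I-\tau(G-\kappa I)\big)e_\Omega(t),$$
and this matrix has norm at most $1-\tau(1-\theta-\kappa)<1$. This proves (b).

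**Step 6: proof of (c).** By monotonicity and concavity, $g(\alpha|x|+q)\ge g(1)q$ for $q\in[0,1]$. Put $\nu_v=\sum_{v'\in\mathcal N_v}1/d_{v'}$, so that $\sum_v\nu_v=V$. With $\mathcal F_0=\lambda g(1)kV$,
$$\mathcal F(X)-\mathcal F_0\ge\sum_v\Big[\tfrac12\|y_v-A_vx_v\|^2+\lambda g(1)\nu_v(\|x_v\|_0-k)\Big],$$
where $\|x_v\|_0$ is the number of non-zero entries. We bound each bracket from below.

- If $\|x_v\|_0>k$, it is at least $\lambda g(1)\nu_v>0$.
- If $\|x_v\|_0\le k$ and $x_v$ misses $j\ge1$ indices of $\Omega$, it is at least $j(x_{\min}^2/4-\lambda\beta V)>0$.
- If $x_v$ has support $\Omega$, it is at least $\|x_v-x_v^\star\|^2/4$.

On the other hand, $\mathcal F(\hat X)=\mathcal F_0+O(\alpha)$. For small $\alpha$, any $X$ with $\mathcal F(X)\le\mathcal F(\hat X)$ therefore has all supports equal to $\Omega$ and lies within $O(\sqrt\alpha)$ of the true signals. On this set $\mathcal F$ is a strictly convex quadratic function with stationary point $\hat X$. Hence $X=\hat X$. ∎

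## 7 Number of measurements

We now fix the graph and $\beta$, and let the entries of the matrices $A_v$ be independent $N(0,1/m)$ variables, as in the experiments of [1]. The signals are arbitrary and independent of the matrices. "With high probability" means with probability tending to one as $n\to\infty$.

A false index survives only if it is pushed strongly at all the nodes of some group. The most likely group determines the *network gain*
$$\Gamma=\min_{\emptyset\ne U\subseteq\mathcal V}\ \sum_{v\in U}\Big(\frac{\beta-|\mathcal N_v\cap U|/d_v}{\beta-1}\Big)^2 .$$

We use the standard restricted isometry bound [15, Theorem 9.2]. There are absolute constants $c_2,c_3>0$ such that, if $m\ge c_2\theta^{-2}k\log(en/k)$, a Gaussian matrix has constant at most $\theta$ at order $2k$ with probability at least $1-2e^{-c_3\theta^2m}$.

**Theorem 3.** *(a) For every $\gamma>0$ there is $C_0=C_0(\gamma,\beta,V)$ such that, if*
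$$m\ge\max\Big\{C_0\,k\log\frac{en}k,\ \ \frac{(2+\gamma)\,k\log n}\Gamma\Big\},$$
*then the conclusions of Theorem 2 hold with high probability.*

*(b) Let $\log k/\log n\to1$ and $m/(2k\log n)\to c\in(0,\infty)$, with $m<n$. With high probability:*

- *if $c>1/\Gamma$, the conclusions of Theorem 2 hold;*
- *if $c<1/\Gamma$, then for all small $\alpha$ there is a starting point within $O(\alpha)$ of the true signals from which the supports do not all stabilize at $\Omega$;*
- *if $c<\delta^2/\beta^2$, then for all small $\alpha$ this failure occurs from every starting point.*

*Proof.* Condition on the matrices $A_{v,\Omega}$. The $\zeta_{v,i}$ are then independent centered Gaussian variables, with variances
$$s_v^2=\delta^2\sigma_v^TG_v^{-1}\sigma_v/m .$$

(a) Choose $\varepsilon\le\min\{\delta/8,1/4\}$ so small that
$$\gamma':=(1-4\varepsilon/\delta)^2(1-\varepsilon)(1+\gamma/2)-1>0,$$
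and let $\theta=\varepsilon/(64K)$. For large $C_0$, the restricted isometry condition holds with high probability. In particular, so does the event that $G_v\succeq(1-\varepsilon)I$ for all $v$, which depends only on the $A_{v,\Omega}$. On this event, $s_v^2\le\delta^2k/((1-\varepsilon)m)$.

We have $b_v(U)-4\varepsilon\ge(1-4\varepsilon/\delta)b_v(U)$. So a given pair $(i,U)$ violates Assumption 3 with conditional probability at most
$$\prod_{v\in U}\exp\Big(-\frac{(1-4\varepsilon/\delta)^2b_v(U)^2}{2s_v^2}\Big)\le n^{-1-\gamma'} .$$
A union bound over at most $2^Vn$ pairs completes the proof of (a).

(b) Now $k\log(en/k)=o(m)$, so the first claim follows from (a). Moreover $k=o(n)$, and with high probability $\theta\le1/2$ and $s_v^2=(1+o(1))\delta^2/(2c\log n)$. For fixed $b>0$, the conditional tails are then
$$\mathbb P(|\zeta_{v,i}|>b)=n^{-cb^2/\delta^2+o(1)} .\tag{17}$$

*Suppose that some $|\zeta_{v,j}|$ exceeds $\beta$.* A run whose supports stabilize at $\Omega$ converges by Proposition 1. Its limit satisfies $A^T(y-A\bar x)=\rho\omega$ with $\|\omega\|_\infty\le\beta$. This gives, in turn, $\bar x=x^\star+O(\alpha)$, $\omega_\Omega=\delta\sigma+O(\alpha)$ and $\omega_j=\zeta_j+O(\alpha)$, with constants independent of the starting point. For small $\alpha$ this is a contradiction. By (17), such an index $j$ exists with high probability when $c<\delta^2/\beta^2$. This proves the third claim.

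*For the second claim, it remains to treat the event that all $|\zeta_{v,j}|\le\beta$.* We construct a fixed point with a false index, using three facts that hold with high probability.

First, no node has $\max_j|\zeta_{v,j}|\in(\beta-n^{-1/4},\beta]$. To see this, let $p_1$ be the conditional probability that $|\zeta_{v,j}|>\beta$, and $p_2$ that it lies in this interval. The event in question has conditional probability at most
$$(n-k)\,p_2\,(1-p_1)^{n-k-1}\le p_2/p_1 .$$
The Gaussian density varies by a bounded factor on $[\beta-n^{-1/4},\beta+s_v^2]$. Hence $p_2/p_1=O(n^{-1/4}/s_v^2)\to0$.

Second, let $P_v^\perp$ be the projection orthogonal to the columns of $A_{v,\Omega}$. Then $\|P_v^\perp a_{v,i}\|^2\ge1/2$ for $i\notin\Omega$, by restricted isometry. A Gaussian tail bound, conditional on $A_{v,\Omega}$ and $a_{v,i}$, and a union bound give
$$\max_{v}\ \max_{i,j\notin\Omega,\ i\ne j}|a_{v,j}^TP_v^\perp a_{v,i}|=O\big(\sqrt{\log n/m}\big)=o(n^{-1/4}).$$

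Third, take a set $U$ that attains $\Gamma$. By (17) and $c\Gamma<1$, some $i\notin\Omega$ satisfies $|\zeta_{v,i}|>b_v(U)$ for all $v\in U$. Fix this $i$, and enlarge $U$ to a maximal set with the same property. Maximality gives
$$|\zeta_{v,i}|\le b_v(U\cup\{v\})<b_v(U)\qquad(v\notin U).$$

For $v\notin U$ take $x_v=\hat x_v$. For $v\in U$ take $x_v$ supported on $S=\Omega\cup\{i\}$, with
$$x_{S}=(A_S^TA_S-\kappa I)^{-1}\Big(A_S^Ty-\rho\binom{\delta\sigma}{b_v(U)\operatorname{sgn}\zeta_i}\Big).$$
Block elimination shows that, as $\alpha\to0$,
$$\frac{x_i}\rho\to h_i:=\operatorname{sgn}(\zeta_i)\frac{|\zeta_i|-b_v(U)}{\|P^\perp a_i\|^2},\qquad\frac{a_j^T(y-Ax)}\rho\to\zeta_j-h_i\,a_j^TP^\perp a_i\quad(j\notin S).$$
Here $0<|h_i|\le2\beta$, so the second limit is smaller than $\beta$ in modulus, by the first two facts.

For small $\alpha$, the non-zero components of this point have the prescribed signs and are stationary. At every zero component $j$ of every node, $|a_j^T(y-Ax)|<\rho w_j$. Hence it is a fixed point of DJ-IST. It lies within $O(\alpha)$ of the true signals and contains the false index $i$. ∎

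The gain satisfies $1\le\Gamma\le V$, since each term in its definition is at least 1 and $U=\mathcal V$ gives $V$. Three cases are worth noting.

- **No links.** Here $\Gamma=1$, and the threshold is that of Lasso [11].
- **Complete graph.** The function $j(\beta-j/V)^2$ is log-concave on $[1,V]$, so $\Gamma=\min\{V,(\beta-1/V)^2/\delta^2\}$. For the values $\beta=1.1$ and $V=10$ of [1], $\Gamma=10$.
- **Any connected graph.** Every proper subset $U$ contains a node with $b_v(U)\ge\delta+1/d_{\max}$, where $d_{\max}=\max_vd_v$. Hence $\Gamma=V$ whenever $\beta-1\le1/(d_{\max}\sqrt V)$.

Thus, for nearly linear sparsity, local exchange of indices can divide the threshold by the number of nodes. This is the factor obtained in [12] by gathering all the data. The gain is relative to soft thresholding without communication, and it is not an information-theoretic one. In this noiseless regime, a node could also recover its signal by solving basis pursuit exactly [19].

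## 8 Conclusion

With the cap, DJ-IST converges linearly for every $\alpha$, and its limit is generically a local minimum. Without the cap it can oscillate. If the matrices are nearly isometric on sparse vectors and no group of nodes can sustain a false index, then for small $\alpha$ and $\lambda$ it reaches the true support and the global minimum from any bounded set of starting points. For Gaussian matrices this yields the sharp threshold $2k\log n/\Gamma$.

Some limitations remain. Theorems 2 and 3 concern noiseless data, and the admissible range of $\alpha$ is not explicit. The constant $C_0$ grows exponentially with $V$, so the threshold is asymptotic for a fixed graph. Finally, for $\delta^2/\beta^2<c<1/\Gamma$, we do not know whether the particular starting point $A_v^Ty_v$ leads to the true support.
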